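\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\toP}{\xrightarrow{p}}
\newcommand{\toD}{\xrightarrow{d}}
\newcommand{\se}{\widehat{\mathrm{se}}}

\title{Why Decorrelation Works: A Short Proof of Post-Screening Validity
in Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) is often applied only to exposure--outcome pairs
that have passed an association screen. Jia and Chen showed that this practice
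inflates the type I error of the usual tests, and proved that a decorrelated
statistic is asymptotically valid after screening. We give a shorter proof of
their theorem. The errors of the least squares, Wald and inverse-variance
weighted estimators are all exactly equal to sample averages of quadratic
polynomials with convergent coefficients. One elementary lemma on such
polynomials gives both their joint normal limit and the consistency of the
covariance estimator, and Slutsky's lemma then gives the theorem. No ratio
expansion, mean-square approximation of influence functions or intermediate
oracle theorem is needed. The same proof lets the confounding strength vary
with the sample size, which yields conditional error control uniformly over
compact sets of confounding strengths.
\end{abstract}

\section{Introduction}\label{sec:intro}

An association between an exposure and an outcome may be causal or may come from
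confounding. Mendelian randomization (MR) separates the two explanations by
treating genetic variants as instruments \cite{DSE}, usually through the Wald
ratio or the inverse-variance weighted (IVW) estimator \cite{BBT}. When there
are many candidate pairs, MR is often reserved for those with a significant
association. The causal test must then be calibrated conditionally on that
selection.

Jia and Chen \cite{JC} showed that the usual MR tests fail this requirement, and
proposed a statistic $U_2$ that corrects the MR estimator with the help of an
external association estimate. Their main result \cite[Theorem~5]{JC} states
that $U_2$ is asymptotically equivalent to its known-covariance version,
identifies its limit under the null and under local alternatives, and shows that
screening leaves the null limit unchanged. Their proof linearizes three
estimators one at a time, treats the covariance estimator by a separate
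perturbation argument, and reaches $U_2$ through two benchmark theorems. We know
of no other proof of this result.

Several parts of the problem have a longer history. Size distortion after a
pretest in instrumental-variable models was studied by Guggenberger \cite{Gug}.
Splitting a Gaussian vector into a statistic and an independent residual is a
basic device of selective inference \cite{LSST}, and adjusting an estimator by
the difference between two estimates of one parameter is familiar in data
combination \cite{CC,YD}. The closest general result is that of Sarfati and
Vilfort \cite{SV}, who prove conditional validity for an estimator residualized
against a diagnostic statistic. They assume joint asymptotic linearity and a
consistent covariance estimator. For $U_2$, establishing those two properties is
most of the work.

In this paper we obtain both properties from one observation. Sample means,
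estimated weights, estimated slopes and local parameters all enter the problem
as \emph{coefficients} of polynomials in a random vector whose law does not
change. There are finitely many monomials, so each coefficient can be replaced
by its limit. The ingredients are classical. Writing an instrumental-variable
error as a sample covariance is textbook algebra, and \cite{JC} uses it for the
IVW estimator. Expanding a sandwich estimator into sample moments is standard in
the literature following White \cite{White}. The replacement step is the
finite-dimensional case of a principle for estimated functions
\cite[Lemma~19.24]{vdV}, \cite[Theorem~2.1]{vdVW}, and we prove it directly. Our
contribution is to arrange the problem so that this elementary case suffices for
the whole theorem.

Section~\ref{sec:problem} describes the model and the screen.
Section~\ref{sec:joint} states the polynomial lemma and the joint limit, and
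Section~\ref{sec:decor} states the validity theorem.
Section~\ref{sec:comparison} compares the proofs, and
Section~\ref{sec:discussion} discusses the scope of the argument.
Appendices~\ref{app:joint} and~\ref{app:main} contain the complete proof of the
theorem. Appendix~\ref{app:uniform} proves the uniform extension.

\section{The Screened Testing Problem}\label{sec:problem}

\subsection{Model and population quantities}

Let $W=(G_1,\dots,G_K,U,\varepsilon_1,\varepsilon_2)$ collect the variants, the
confounder and the structural errors, with $K$ fixed. At sample size $n$, the
exposure and the outcome are the following linear forms in $W$:
\[
X=\sum_{j=1}^K\alpha_jG_j+U+\varepsilon_1,
\qquad
Y_n=\gamma_nX+\lambda_nU+\varepsilon_2 .
\]
We observe the values of $(X,Y_n,G_1,\dots,G_K)$ at independent copies
$W_1,\dots,W_n$ of $W$, and test whether the causal effect equals $\gamma_0$.
Throughout,
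\[
\sqrt n(\gamma_n-\gamma_0)\to\Delta\in\mathbb R,
\qquad \lambda_n\to\lambda\in\mathbb R .
\]
The setting of \cite{JC} is $\lambda_n=\lambda$ and
$\gamma_n=\gamma_0+\Delta/\sqrt n$, with $\Delta=0$ under the null. All
statistics below use centered data, so we may take $\E W=0$.

Put $Y=\gamma_0X+\lambda U+\varepsilon_2$, $V_X=\Var(X)$ and
$\sigma_j^2=\Var(G_j)$. The observational association is
$\beta_n=\Cov(X,Y_n)/V_X$, with limit $\beta=\Cov(X,Y)/V_X$. For limiting IVW
weights $\pi_j\in(0,\infty)$, define
\[
q_j=\frac{\pi_j\alpha_j/\sigma_j^2}{\sum_\ell\pi_\ell\alpha_\ell^2},
\qquad
\phi_1=\frac{X}{V_X}(Y-\beta X),
\qquad
\phi_2=\Big(\sum_jq_jG_j\Big)(Y-\gamma_0X).
\]
Let $\Omega=(\omega_{k\ell})$ be the covariance matrix of $(\phi_1,\phi_2)$.
Neither residual depends on $\gamma_0$, so $\Omega$ is the same for every value
of the causal effect.

\subsection{Estimators and assumptions}

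For a function $f$ of $W$, write $P_nf=n^{-1}\sum_if(W_i)$ and
$\tilde f=f-P_nf$. The sample covariance of $f$ and $g$ is
$S_{fg}=P_n(\tilde f\tilde g)=P_n(\tilde fg)$. With marginal slopes
$\hat\beta_{Xj}=S_{G_jX}/S_{G_jG_j}$ and
$\hat\beta_{Yj}=S_{G_jY_n}/S_{G_jG_j}$, and possibly random weights
$\pi_{j,n}$, the least squares (OLS) and IVW estimators are
\begin{equation}\label{eq:estimators}
\hat\beta=\frac{S_{XY_n}}{S_{XX}},
\qquad
\hat\theta=\frac{\sum_j\pi_{j,n}\hat\beta_{Xj}\hat\beta_{Yj}}
{\sum_j\pi_{j,n}\hat\beta_{Xj}^2}.
\end{equation}
The covariance estimator $\hat\Omega$ of \cite{JC} has entries
$\hat\omega_{k\ell}=P_n(\hat\phi_k\hat\phi_\ell)-P_n\hat\phi_k\,P_n\hat\phi_\ell$,
where
\begin{equation}\label{eq:phihat}
\hat q_j=\frac{\pi_{j,n}\hat\beta_{Xj}/S_{G_jG_j}}
{\sum_\ell\pi_{\ell,n}\hat\beta_{X\ell}^2},
\quad
\hat\phi_1=\frac{\tilde X}{S_{XX}}(\tilde Y_n-\hat\beta\tilde X),
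\quad
\hat\phi_2=\Big(\sum_j\hat q_j\tilde G_j\Big)(\tilde Y_n-\hat\theta\tilde X).
\end{equation}
For $K=1$ the weight cancels, leaving the Wald ratio
$\hat\theta=S_{G_1Y_n}/S_{G_1X}$ and $\hat q_1=1/S_{G_1X}$. The single-variant
procedure is therefore included. A ratio with zero denominator is set to zero.

Finally, let $\hat\beta^{(s)}$ be an estimate of $\beta_n$ from an external
study of size $m=m(n)$.

\begin{assumption}[Sampling and nondegeneracy conditions]\label{ass}
\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item $\E\|W\|^4<\infty$, the coordinates of $W$ are pairwise uncorrelated,
every $\sigma_j^2$ is positive, and some $\alpha_j$ is nonzero.
\item $\pi_{j,n}\toP\pi_j$ for each $j$, and $\Omega$ is positive definite.
\item $\hat\beta^{(s)}$ is independent of $(\hat\beta,\hat\theta)$,
$\sqrt m(\hat\beta^{(s)}-\beta_n)\toD\Normal(0,\omega_{11})$, and
$n/m\to\eta\in[0,\infty)$.
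\end{enumerate}
\end{assumption}

These conditions are implied by those of \cite[Theorem~5]{JC}, which also
require $\eta>0$ and independence among the genotype vector, the confounder and
the two errors. By (A1), $V_X$ and $\sum_\ell\pi_\ell\alpha_\ell^2$ are positive.

\subsection{Screening events}

Let $R_n=\sqrt n(\hat\beta-\beta_n)/\sqrt{\omega_{11}}$. We call a sequence of
events $A_n$ an \emph{association screen} if
\begin{equation}\label{eq:screen}
\Pr\big(A_n\,\triangle\,\{R_n\in\mathcal A\}\big)\to0
\end{equation}
for some Borel set $\mathcal A\subseteq\mathbb R$ that has positive standard
normal measure and a boundary of measure zero. Here $\triangle$ denotes symmetric
difference. This spells out the requirement in \cite[Appendix~D.4]{JC} that the
screen have limiting form $\{R_n\in\mathcal A\}$. The same formalization is used
in \cite[Corollary~1]{SV}.

\section{Joint Asymptotics from Polynomials}\label{sec:joint}

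Let $f_n$ be polynomials in $W$ of bounded degree, whose coefficients may depend
on the data in any way, and let $f$ be a nonrandom polynomial. We write
$f_n\toP f$ if each coefficient of $f_n$ converges in probability to the
corresponding coefficient of $f$. This convergence is preserved by sums and
products, and in degree zero it is ordinary convergence in probability. We write
$Pf_n$ for the integral of $f_n$ against the law of $W$, \emph{with the
coefficients held fixed}.

\begin{lemma}[Replacing coefficients by their limits]\label{lem}
Suppose that $\E\|W\|^4<\infty$ and $f_n\toP f$.
\begin{enumerate}[label=(\roman*)]
\item If the degrees are at most four, then $P_nf_n\toP Pf$.
\item If the degrees are at most two and $Pf_n=0$, then $Pf=0$ and
$\sqrt n\,P_nf_n=\sqrt n\,P_nf+o_p(1)$.
\end{enumerate}
\end{lemma}

The error of each estimator in \eqref{eq:estimators} is an average of the kind
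in part (ii), and the entries of $\hat\Omega$ are built from averages of the
kind in part (i). This gives the next result.

\begin{proposition}[Joint limit and covariance estimation]\label{prop}
Under (A1) and (A2),
\[
\sqrt n\begin{pmatrix}\hat\beta-\beta_n\\ \hat\theta-\gamma_n\end{pmatrix}
\toD\Normal(0,\Omega)
\qquad\text{and}\qquad
\hat\Omega\toP\Omega .
\]
\end{proposition}

Appendix~\ref{app:joint} proves both statements, using only the law of large
numbers, Chebyshev's inequality and the central limit theorem for i.i.d.\
vectors.

\section{Validity of the Decorrelated Statistic}\label{sec:decor}

\subsection{The main theorem}

The known-covariance and feasible statistics of Jia and Chen are
\[
U_1=\frac{\hat\theta-\gamma_0-r(\hat\beta-\hat\beta^{(s)})}{\sqrt{V_1/n}},
\qquad
U_2=\frac{\hat\theta-\gamma_0-\hat r(\hat\beta-\hat\beta^{(s)})}{\sqrt{\hat V_1/n}},
\]
where
\[
r=\frac{\omega_{12}}{\omega_{11}},
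\qquad
V_1=\omega_{22}+\Big(\frac nm-1\Big)\frac{\omega_{12}^2}{\omega_{11}},
\]
and $\hat r,\hat V_1$ are the same expressions in $\hat\Omega$. The limit of
$V_1$ is $V=\omega_{22}+(\eta-1)\omega_{12}^2/\omega_{11}$, and
$V\ge\det\Omega/\omega_{11}>0$.

\begin{theorem}[Validity after screening; Jia and Chen]\label{thm}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:triple}
(R_n,U_1,U_2)\toD(R,T,T),
\end{equation}
where $R\sim\Normal(0,1)$ and $T\sim\Normal(\Delta/\sqrt V,1)$ are independent.
Consequently,
\[
U_2-U_1=o_p(1),
\qquad
U_2\toD\Normal(\Delta/\sqrt V,1),
\qquad
\mathcal L(U_2\mid A_n)\Rightarrow\Normal(\Delta/\sqrt V,1)
\]
for every association screen $A_n$. Under the null, both limits are
$\Normal(0,1)$.
\end{theorem}

This contains every assertion of \cite[Theorem~5]{JC}, for the Wald ratio and
for fixed-$K$ IVW. Appendix~\ref{app:main} derives it from
Proposition~\ref{prop} and two standard facts \cite[Chapter~2]{vdV} about a
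sequence $D_n\toD D$. Slutsky's lemma gives $g(D_n,c_n)\toD g(D,c)$ if $c_n$
tends in probability to a constant $c$ and $g$ is continuous at every point
$(d,c)$. The portmanteau lemma gives $\Pr(D_n\in B)\to\Pr(D\in B)$ for Borel
sets $B$ with $\Pr(D\in\partial B)=0$.

\subsection{Uniformity in the confounding strength}\label{subsec:uniform}

The screen used in practice is $A_n=\{|\hat\beta|>c\,\se\}$, where $c>0$ and
$\se$ is a standard error such as $(\hat\omega_{11}/n)^{1/2}$. With this choice
and fixed parameters, the selection probability tends to the screening level if
$\beta=0$, and to one otherwise. The intermediate selection rates simulated in
\cite{JC} correspond to $\lambda_n$ of order $n^{-1/2}$. Since
Theorem~\ref{thm} allows such sequences, it covers that range too.

\begin{corollary}[Uniform conditional type I error]\label{cor}
Let $\gamma_n=\gamma_0$ and let $\Lambda\subset\mathbb R$ be compact. Suppose
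that, for every convergent sequence $(\lambda_n)$ in $\Lambda$,
Assumption~\ref{ass} holds and $\sqrt n\,\se$ tends in probability to a positive
constant. Then, for $a\in(0,1)$ and the standard normal quantile $z_{1-a/2}$,
\[
\sup_{\lambda\in\Lambda}
\Big|\Pr\nolimits_\lambda\big(|U_2|>z_{1-a/2}\;\big|\;|\hat\beta|>c\,\se\big)-a\Big|
\to0 .
\]
\end{corollary}

The proof, in Appendix~\ref{app:uniform}, is the usual subsequence argument for
asymptotic size \cite{ACG}. The normal limit required in (A3) holds along all
such sequences when $\hat\beta^{(s)}$ is the OLS slope from an independent
sample of the same population, by the proof of Proposition~\ref{prop} with $m$
observations.

\section{Comparison with Earlier Arguments}\label{sec:comparison}

Table~\ref{tab} lists the steps of the original proof and what replaces them. It
leaves out the closed forms for $\omega_{12}$ and $\omega_{22}$ in
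\cite[Theorems~1 and~2]{JC}. Neither proof of the validity theorem needs those
formulas, and we do not rederive them.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{0.16\textwidth}p{0.46\textwidth}p{0.28\textwidth}}
\toprule
Task & Jia and Chen \cite{JC} & This paper\\
\midrule
Joint limit &
An expansion of centered covariances, two delta-method expansions, and a
separate IVW argument (Appendix~B) &
One exact identity, \eqref{eq:exact}, and Lemma~\ref{lem}(ii)\\[0.5em]
Covariance estimator &
A Cauchy--Schwarz perturbation lemma, then empirical mean-square convergence
of three estimated influence functions (Appendix~C) &
Lemma~\ref{lem}(i), applied to the definition of $\hat\Omega$\\[0.5em]
Limit of $U_2$ &
An oracle theorem, a theorem for $U_1$, and an estimate of $U_2-U_1$
(Appendix~D) &
One use of Slutsky's lemma, giving \eqref{eq:triple}\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab}
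\end{table}

The final passage from zero Gaussian covariance to a conditional limit is the
same here as in \cite{JC} and \cite{SV}. Starting from the general result of
\cite{SV} would not shorten the argument. One would still have to prove
Proposition~\ref{prop} and then account for the external estimate. Indeed,
residualizing directly against the observable difference
$\hat\beta-\hat\beta^{(s)}$ gives the coefficient $r/(1+\eta)$ in place of $r$,
and so in general a different statistic.

\section{Discussion}\label{sec:discussion}

The validity of the decorrelated test rests on three orthogonality relations.
The regression residual is orthogonal to the exposure, the structural residual
is orthogonal to the variants, and $\phi_2-r\phi_1$ is orthogonal to $\phi_1$.
The first two center the estimation errors exactly, and the third removes the
effect of screening. The remaining work is the convergence of finitely many
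coefficients.

The argument needs a fixed number of variants and a nonvanishing first stage, as
does the original. It says nothing about weak or invalid instruments, or about
screens whose selection probability tends to zero.

\appendix

\section{Proofs of Lemma~\ref{lem} and Proposition~\ref{prop}: The Joint Limit}
\label{app:joint}

\subsection{Proof of Lemma~\ref{lem}}

Write $f_n-f=\sum_hc_{n,h}h$, a finite sum over monomials $h$ with
$c_{n,h}=o_p(1)$.

(i) Each $h$ is integrable, so $P_nf_n=P_nf+\sum_hc_{n,h}P_nh\toP Pf$ by the law
of large numbers.

(ii) The constant $Pf=-\sum_hc_{n,h}Ph$ is $o_p(1)$, hence zero. Therefore
\[
\sqrt n\,P_n(f_n-f)=\sum_hc_{n,h}\,\sqrt n(P_nh-Ph)=o_p(1),
\]
because each $\sqrt n(P_nh-Ph)$ has mean zero and variance $\Var(h)<\infty$.
\qed

\subsection{Proof of Proposition~\ref{prop}}

By Lemma~\ref{lem}(i), we have $\tilde X\toP X$, $\tilde Y_n\toP Y$ and
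$\tilde G_j\toP G_j$, and then $S_{XX}\toP V_X$, $S_{G_jG_j}\toP\sigma_j^2$ and
$S_{G_jX}\toP\alpha_j\sigma_j^2$. So the denominators in \eqref{eq:estimators}
and \eqref{eq:phihat} have positive limits, and $\hat q_j\toP q_j$.

We treat the two estimators together by setting
\[
(Z_1,\hat b_1,b_{1n})=\big(\tilde X/S_{XX},\ \hat\beta,\ \beta_n\big),
\qquad
(Z_2,\hat b_2,b_{2n})=\Big(\sum_j\hat q_j\tilde G_j,\ \hat\theta,\ \gamma_n\Big).
\]
With probability tending to one the denominators are nonzero, and then the
definitions read $P_n(Z_kX)=1$ and $P_n(Z_kY_n)=\hat b_k$. Hence
\begin{equation}\label{eq:exact}
\hat b_k-b_{kn}=P_nf_{kn},
\qquad\text{where}\quad
f_{kn}=Z_k(Y_n-b_{kn}X)\toP\phi_k .
\end{equation}
The residual $Y_n-\beta_nX$ is orthogonal to $1$ and $X$, whose span contains
$Z_1$. The residual $Y_n-\gamma_nX=\lambda_nU+\varepsilon_2$ is orthogonal to
$1,G_1,\dots,G_K$, whose span contains $Z_2$. Thus $Pf_{kn}=0$ for every value
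of the coefficients. Lemma~\ref{lem}(ii) gives $P\phi_k=0$ and
\[
\sqrt n(\hat b_k-b_{kn})=\sqrt n\,P_n\phi_k+o_p(1),\qquad k=1,2,
\]
and the central limit theorem for $(\phi_1,\phi_2)$ proves the first claim.

In particular $\hat b_k-b_{kn}\toP0$, so the quadratic polynomials
$\hat\phi_k=Z_k(\tilde Y_n-\hat b_k\tilde X)$ also satisfy
$\hat\phi_k\toP\phi_k$. By Lemma~\ref{lem}(i),
\[
\hat\omega_{k\ell}=P_n(\hat\phi_k\hat\phi_\ell)-P_n\hat\phi_k\,P_n\hat\phi_\ell
\toP P(\phi_k\phi_\ell)=\omega_{k\ell},
\]
which is the second claim. \qed

\section{Proof of Theorem~\ref{thm}: Validity after Screening}\label{app:main}

By Proposition~\ref{prop} and (A3),
\[
(D_{n1},D_{n2},D_{n3})
=\sqrt n\big(\hat\beta-\beta_n,\ \hat\theta-\gamma_0,\ \hat\beta^{(s)}-\beta_n\big)
\toD(D_1,D_2,D_3),
\]
a Gaussian vector with mean $(0,\Delta,0)$ and block-diagonal covariance
$\mathrm{diag}(\Omega,\eta\omega_{11})$. Also
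$(\hat r,\hat V_1,V_1)\toP(r,V,V)$. Now
$U_2=\hat V_1^{-1/2}(D_{n2}-\hat rD_{n1}+\hat rD_{n3})$, and $U_1$ is the same
expression without hats. Slutsky's lemma therefore gives \eqref{eq:triple} with
\[
R=D_1/\sqrt{\omega_{11}},
\qquad
T=(D_2-rD_1+rD_3)/\sqrt V .
\]
The pair $(R,T)$ is Gaussian, $R\sim\Normal(0,1)$, $\E T=\Delta/\sqrt V$, and
\[
\Var(T)=\frac{\omega_{22}-2r\omega_{12}+(1+\eta)r^2\omega_{11}}{V}=1,
\qquad
\Cov(R,T)=\frac{\omega_{12}-r\omega_{11}}{\sqrt{\omega_{11}V}}=0 .
\]
So $R$ and $T$ are independent with the stated laws. From \eqref{eq:triple} we
get $U_2\toD T$ and $U_2-U_1\toD0$, that is, $U_2-U_1=o_p(1)$.

For real $t$, the boundaries of $\mathcal A\times(-\infty,t]$ and
$\mathcal A\times\mathbb R$ are null sets for $(R,T)$. By \eqref{eq:screen}, the
portmanteau lemma and independence,
\[
\Pr(U_2\le t\mid A_n)
=\frac{\Pr(R_n\in\mathcal A,\ U_2\le t)+o(1)}{\Pr(R_n\in\mathcal A)+o(1)}
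\to\frac{\Pr(R\in\mathcal A,\ T\le t)}{\Pr(R\in\mathcal A)}=\Pr(T\le t).
\]
This is the conditional limit. \qed

\section{Supplement to Subsection~\ref{subsec:uniform}: Proof of
Corollary~\ref{cor}}\label{app:uniform}

Suppose the claim fails. Then along a subsequence there are
$\lambda_n\in\Lambda$ at which the conditional rejection probability stays
bounded away from $a$. Passing to a further subsequence, we may assume that
$\lambda_n\to\lambda\in\Lambda$ and
$\mu_n=\sqrt n\,\beta_n/\sqrt{\omega_{11}}\to\mu\in[-\infty,\infty]$. Put
$\lambda_n=\lambda$ at all other indices, so that \eqref{eq:triple} holds with
$\Delta=0$. The screening event is
\[
A_n=\{|R_n+\mu_n|>c_n\},
\qquad
c_n=c\sqrt n\,\se/\sqrt{\omega_{11}}\toP c_*\in(0,\infty).
\]

We check \eqref{eq:screen} along the subsequence. If $\mu$ is infinite, then
$\Pr(A_n)\to1$ because $R_n=O_p(1)$, and we take $\mathcal A=\mathbb R$. If
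$\mu$ is finite, take $\mathcal A=\{s:|s+\mu|>c_*\}$. The events $A_n$ and
$\{R_n\in\mathcal A\}$ can differ only when
\[
\big||R_n+\mu|-c_*\big|\le|\mu_n-\mu|+|c_n-c_*| .
\]
The left side converges in distribution to an almost surely positive variable,
and the right side is $o_p(1)$. So this event has probability tending to zero.

The last display of Appendix~\ref{app:main} now applies along the subsequence,
and gives $\mathcal L(U_2\mid A_n)\Rightarrow\Normal(0,1)$. The conditional
rejection probability therefore tends to $a$, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{DSE}
G.~Davey Smith and S.~Ebrahim.
`Mendelian randomization': can genetic epidemiology contribute to understanding
environmental determinants of disease?
\emph{International Journal of Epidemiology}, 32:1--22, 2003.

\bibitem{BBT}
S.~Burgess, A.~Butterworth, and S.~G. Thompson.
Mendelian randomization analysis with multiple genetic variants using summarized
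data. \emph{Genetic Epidemiology}, 37:658--665, 2013.

\bibitem{JC}
L.~Jia and B.~Chen.
When screening misleads: a robust Mendelian randomization test for reliable
causal discovery. arXiv:2607.10755, 2026.

\bibitem{Gug}
P.~Guggenberger.
The impact of a Hausman pretest on the size of hypothesis tests.
Cowles Foundation Discussion Paper 1651, 2008.

\bibitem{LSST}
J.~D. Lee, D.~L. Sun, Y.~Sun, and J.~E. Taylor.
Exact post-selection inference, with application to the lasso.
\emph{The Annals of Statistics}, 44:907--927, 2016.

\bibitem{CC}
Y.-H. Chen and H.~Chen.
A unified approach to regression analysis under double-sampling designs.
\emph{Journal of the Royal Statistical Society, Series B}, 62:449--460, 2000.

\bibitem{YD}
S.~Yang and P.~Ding.
Combining multiple observational data sources to estimate causal effects.
\emph{Journal of the American Statistical Association}, 115:1540--1554, 2020.

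\bibitem{SV}
R.~Sarfati and V.~Vilfort.
Integrating diagnostic checks into estimation. arXiv:2604.16690, 2026.

\bibitem{White}
H.~White.
A heteroskedasticity-consistent covariance matrix estimator and a direct test
for heteroskedasticity. \emph{Econometrica}, 48:817--838, 1980.

\bibitem{vdV}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vdVW}
A.~W. van der Vaart and J.~A. Wellner.
Empirical processes indexed by estimated functions.
In \emph{Asymptotics: Particles, Processes and Inverse Problems},
IMS Lecture Notes--Monograph Series 55, pages 234--252, 2007.

\bibitem{ACG}
D.~W.~K. Andrews, X.~Cheng, and P.~Guggenberger.
Generic results for establishing the asymptotic size of confidence sets and
tests. Cowles Foundation Discussion Paper 1813, 2011.

\end{thebibliography}

\end{document}
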